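# WHICH FEATURE CROSSES CAN ANY LEARNER DISCOVER?

Claude

*Autonomous unpublished manuscript*

## Abstract

How much data does it take to find and certify a useful feature cross, if any learner may be used? We answer this for every bounded residual pattern on a fixed number of categorical fields, when it is unknown which levels carry the pattern. For product designs the answer is sharp up to logarithmic factors. It is the minimum of $(\sqrt{vL}+L)/E$ over tables of residual sums, where $v$ counts columns, $L$ measures the search for rows, and $E$ is a normalized Gram norm. The lower bound is unconditional and applies even to learners that know the pattern. Restricting the minimum to one-row tables gives the threshold for low-degree statistics. A single near-linear-time audit, which knows nothing about the pattern, attains this second threshold for all patterns. For pairs of fields, the same formula describes every intermediate degree. The proofs rest on a moment inequality for the overlap of an arbitrary signed tensor with a random relabeling of itself. This inequality also gives a detection lower bound for every planted subgraph at every signal strength.

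## 1 Introduction

A trained predictor often leaves signal on combinations of categorical fields. Anonymous (2027) call that signal *discoverable* when finite data suffice to fit an additive correction and certify its benefit. For a linear smoother with $v$ noise directions and search cost $L$, they show that exposed signal of order $v+\sqrt{vL}+L$ suffices for positive gain in a Gaussian model.

That condition is sufficient, and it concerns a given learner. It leaves open whether a factorization machine, a deep network, or exhaustive search could succeed where tables fail. The residual might have low rank, occupy a few levels, follow a hidden grouping, or combine such structures at several scales.

We show that one formula covers all these cases. There are three main results.

1. Up to logarithmic factors, a residual is discoverable if and only if some table satisfies $nE\gtrsim\sqrt{vL}+L$ (Theorem 3.2).
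2. One-row tables, which are ordinary count tables within a segment, match every low-degree statistic on every pattern. They can all be audited in near-linear time (Theorem 4.1).
3. For two fields, searching over $s$ levels per field matches the limit of degree-$s$ statistics, for every $s$ (Theorem 4.2).

These results give a reason to add explicit crosses to a model that can already represent them. Count tables need no prior structure, yet they reach the first certified gain almost as early as a low-degree statistic designed for the true pattern can notice it.

**Related work.** The square-root dependence on dimension is classical in testing (Ingster & Suslina, 2003). Gerber et al. (2023) attain it for several distribution classes by fitting and then validating a classifier, and our upper bound follows that approach. Detection thresholds are known for particular hidden patterns, including constant submatrices (Butucea & Ingster, 2013), subtensors (Luo & Zhang, 2022), and sparse principal components (Berthet & Rigollet, 2013).

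The closest general results concern graphs. Yu et al. (2024) show that star counts are optimal among constant-degree polynomials for any subgraph planted in a dense random graph. Elimelech & Huleihel (2025) characterize statistical and low-degree detection of arbitrary subgraphs at constant signal strength. They also treat other strengths, where their bounds are not tight in general. Kunisky (2024) bounds low-degree statistics through marginal tensors in block models with a fixed number of communities. We allow arbitrary signed entries, any fixed order, and unequal cardinalities. Signs matter here: they can cancel every degree statistic and make scans of sums polynomially suboptimal.

Our analysis uses the low-degree likelihood expansion (Hopkins, 2018; Brennan et al., 2021) and the Gaussian chaos bound of Latała (2006). Splitting a sum into its largest terms and a Gaussian remainder follows Hitczenko (1993). Iterating a moment bound across coordinates follows Giné et al. (2000).

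## 2 A relabeling view of feature crosses

Let $Y\in\{0,1\}$ and fix a checkpoint logit $f(X)$. Write $p=\mathrm{sigmoid}(f)$ and $a_f=p(1-p)$. An update $z$ reduces the logistic loss by

$$g_z(X,Y)=Yz(X)-\log\big(1-p(X)+p(X)e^{z(X)}\big),$$

and its gain is $\Delta(z)=\mathbb E g_z$.

The covariate $X$ determines $k$ categorical fields $\bar X=(\bar X_1,\dots,\bar X_k)$, with $K\ge2$ joint cells. Fix the law of $X$, and give cell $x$ the curvature weight

$$w(x)=\mathbb E[a_f(X)\mathbf 1\{\bar X=x\}].$$

**Assumption 2.1** (Frequency classes). *The levels of each field are partitioned into known classes. A box $\beta=\beta_1\times\dots\times\beta_k$ is a product of classes, and there are $b$ boxes. Each box has a number $\omega_\beta>0$ such that $\omega_\beta\le w(x)\le\kappa\omega_\beta$ for all $x\in\beta$.*

Uniform weights give $b=\kappa=1$. Suppose more generally that $w$ is a product and that weights within a field differ by a factor of at most $\rho$. Dyadic classes then give $\kappa=2^k$ and $b\le(1+\log_2\rho)^k$. This covers power-law frequencies.

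A *pattern* is a nonzero array $\nu$ on the cells with $|\nu(x)|\le\omega_\beta$ for $x\in\beta$. It defines a law $P_\nu$ through

$$P_\nu(Y=1\mid X)=p(X)+a_f(X)\,\frac{\nu(\bar X)}{w(\bar X)}.$$

Thus $\nu(x)=\mathbb E[(Y-p(X))\mathbf 1\{\bar X=x\}]$, and $\nu/w$ is the Newton residual. Under $P_0$, the law with $\nu=0$, no update has positive gain.

A *relabeling* $\pi=(\pi_1,\dots,\pi_k)$ permutes the levels within each class of each field. Write $\nu^\pi=\nu\circ\pi^{-1}$.

**Definition 2.2** (Discovery). Fix $0<\delta\le1/4$. An *audit* maps $n$ independent observations to an update or to a null decision. It is *valid* if, under every law of $(X,Y)$, it returns an update of nonpositive gain with probability at most $\delta$. It *discovers* $\nu$ if, for every $\pi$, it returns an update with probability at least $1-\delta$ under $P_{\nu^\pi}$.

The audit may know $\nu$ and the law of $X$. Only the relabeling is hidden. For a learner whose success probability does not depend on $\pi$, our lower bounds hold at the single law $P_\nu$. An example is an embedding model with i.i.d. initial embeddings, when $X=\bar X$ is uniform and $f$ is constant.

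Throughout, $C_k$ is a sufficiently large constant depending only on $k$, and $\lesssim$ and $\asymp$ hide such constants. Set

$$\ell=\lceil\log(2K^2+1)\rceil,\qquad \Lambda=C_k\,b\,\ell^k,\qquad \lambda=\log(nK/\delta).$$

## 3 Discoverability is decided by the best table

### 3.1 Tables and their exposure

A table uses some fields for rows, uses others for columns, and sums over the rest. It may select levels of its row fields, but it keeps all of its columns.

**Definition 3.1** (Table). A table $\tau$ consists of a box $\beta$, disjoint sets $I,J\subseteq[k]$, and nonempty sets $A_t\subseteq\beta_t$ for $t\in I$. Its rows are $a\in\prod_{t\in I}A_t$ and its columns are $c\in\prod_{t\in J}\beta_t$. An empty product has one element. Define

$$V_\tau(a,c)=\sum_{x\in\beta:\ x_I=a,\ x_J=c}\nu(x),\qquad \omega_\tau=\omega_\beta\prod_{t\notin I\cup J}|\beta_t|.$$

The table's *exposure*, *width*, and *search size* are

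$$E_\tau=\frac{\|V_\tau V_\tau^\top\|_F}{\omega_\tau},\qquad v_\tau=\prod_{t\in J}|\beta_t|,\qquad L_\tau=\max\Big\{1,\max_{t\in I}|A_t|\Big\}.$$

A table with $L_\tau=1$ has one row. It is the cross of the fields $J$ inside the segment $\{\bar X_I=a\}$, such as advertiser by region for a single publisher. When $\kappa=1$, its exposure is twice the best quadratic gain available from that cross.

For $s\in\{1,2,\dots,\infty\}$, define

$$\boxed{\,N_s(\nu)=\min_{\tau:\ L_\tau\le s}\ \frac{\sqrt{v_\tau L_\tau}+L_\tau}{E_\tau}\,}$$

with zero exposure giving $+\infty$. These numbers are finite, nonincreasing in $s$, and invariant under relabeling.

### 3.2 A necessary and sufficient frontier

**Theorem 3.2** (Statistical frontier). *Let $\nu$ be any pattern and let $0<\varepsilon\le1$.*

1. *If $n\ge C_k\kappa\lambda N_\infty(\nu)$, some valid audit discovers $\nu$.*
2. *If $n\le\varepsilon^2N_\infty(\nu)/\Lambda$, then for every valid audit there is a relabeling under which it returns an update with probability at most $\delta+\varepsilon$.*

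Part 2 places no restriction on computation or on the form of the update. The term linear in $v$ from the smoother frontier has disappeared, because shrinkage yields a certifiable gain well before the table can be estimated accurately. The theorem says that no learner can improve further by more than a factor of order $\kappa\lambda\Lambda$.

## 4 Why count tables are hard to beat

Attaining $N_\infty$ may require knowledge of the pattern and an exponential search. We now ask how much can be done without either.

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ observations. This class includes all degree-$D$ polynomials in bounded features of the observations. Let $\bar P$ be the average of $P_{\nu^\pi}^{\otimes n}$ over uniform $\pi$. Define

$$\mathrm{Adv}_D=\sup_{\deg\phi\le D}\frac{\mathbb E_{\bar P}\phi-\mathbb E_0\phi}{\sqrt{\mathrm{Var}_0\,\phi}},$$

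where the subscript $0$ refers to $P_0^{\otimes n}$ and $\phi$ is nonconstant. A small advantage means that the residual barely shifts the mean of any such statistic, relative to its null fluctuation.

**Theorem 4.1** (Count tables attain the low-degree frontier).

1. *There is one valid audit, depending only on $f$, the classes, $n$ and $\delta$, that discovers every pattern with $n\ge C_k\kappa\lambda N_1(\nu)$. After evaluating $f$, it uses $O_k(n\lambda^2)$ arithmetic and dictionary operations.*
2. *For every $\nu$, $D\ge1$ and $0<\varepsilon\le1$, if $n\le\varepsilon^2N_1(\nu)/(\Lambda D^{k-1})$, then $\mathrm{Adv}_D\le\varepsilon$.*
3. *If $D\ge2\ell$ and $n\ge12\kappa\ell N_1(\nu)$, then $\mathrm{Adv}_D\ge K$.*

For product designs with polynomial frequency ratios, $N_1$ is therefore the threshold at polylogarithmic degree, up to logarithmic factors. For pairs, all degrees can be described.

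**Theorem 4.2** (The full tradeoff for pairs). *Let $k=2$, $s\ge1$ and $0<\varepsilon\le1$. If $n\ge C_2\kappa\lambda N_s(\nu)$, some valid audit discovers $\nu$ in $K^s\,\mathrm{poly}(n,K)$ operations. If $n\le\varepsilon^2N_s(\nu)/\Lambda$, then $\mathrm{Adv}_s\le\varepsilon$.*

All the lower bounds come from one inequality. For uniform $\pi$, define the overlap

$$O=\sum_\beta\frac1{\omega_\beta}\sum_{x\in\beta}\nu(x)\nu(\pi x),\qquad \|O\|_d=(\mathbb E|O|^d)^{1/d}.$$

**Theorem 4.3** (Overlap inequality). *For every nonzero real array $\nu$, all positive numbers $\omega_\beta$, and every integer $d\ge1$,*

$$\frac{\|O\|_d}{d}\lesssim b\,\ell^k\min\Big\{\frac1{N_\infty(\nu)},\ \frac{d^{k-1}}{N_1(\nu)}\Big\}.$$

*For $k=2$, also $\|O\|_d/d\lesssim b\,\ell^2/N_d(\nu)$.*

*The same bounds hold for a shared vocabulary. This means that there is one box $[q]^k$, a single uniform permutation acts on all fields, and $\nu$ vanishes on cells with a repeated level.*

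The proof compares each random permutation matrix with three objects: its mean, a small partial matching, and a Gaussian matrix. These correspond to summing a field out, searching over its levels, and using it for columns. The Gaussian matrices can interact through tensor norms that no column statistic captures. The key step shows that when such a norm is large, moving some column fields to the rows produces a good table.

## 5 TableAudit: attaining the frontiers

TableAudit follows the fit-then-certify design of CrossAudit (Anonymous, 2027). Its input is a list of pairs $(\tau,H)$, where $H$ is a square matrix indexed by the rows of $\tau$.

1. Form $R=\lceil\log_2(2/\delta)\rceil$ fitting batches of size $m=\lfloor n/(2R)\rfloor$, and keep the rest for validation. Return null if $m=0$.
2. For each pair and batch, let $S(a,c)$ be the sum of $Y_i-p(X_i)$ over the observations in entry $(a,c)$.
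3. For each integer power of two $\theta\in[m^{-2},K]$, form the update that equals $\theta(HS)(a,c)$, clipped to $[-1,1]$, on entry $(a,c)$. It is zero outside the table.
4. Let $M$ be the total number of updates. Return any update satisfying
$$\sum_{i\in\mathrm{validation}}\Big(g_z(X_i,Y_i)-\tfrac1{10}g_z(X_i,Y_i)^2\Big)\ge10\log(M/\delta),$$
or null if there is none.

**Theorem 5.1** (Validity and power). *TableAudit is valid for every fixed finite list. Suppose the data follow $P_\nu$, and the list contains $(\tau,H_\tau)$, where $E_\tau>0$ and*

$$H_\tau=V_\tau V_\tau^\top/\|V_\tau V_\tau^\top\|_F.$$

*If the list has at most $3^kK^{L_\tau}$ members and $n\ge C_k\kappa\lambda(\sqrt{v_\tau L_\tau}+L_\tau)/E_\tau$, then TableAudit returns an update with probability at least $1-\delta$.*

The matrix $H_\tau$ shares evidence between rows. For a one-row table it is the scalar $1$, whatever the pattern. This is why the audit in Theorem 4.1 needs no knowledge of $\nu$.

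## 6 Consequences

### 6.1 Does structure make a cross easier to discover?

Take $k\ge2$ independent uniform fields with $q$ levels each, one box, and $p\equiv1/2$. Let the Newton residual have largest magnitude $\alpha\le1$. A *dense pure interaction* has mean square of order $\alpha^2$ and sums to zero along every field. The frontiers have the following orders.

| Newton residual | $\alpha^2N_1$ | $\alpha^2N_\infty$ |
|---|---|---|
| Any dense pure interaction | $q^{k/2}$ | $q$ |
| Constant on an $s\times\dots\times s$ block, zero elsewhere | $\min\{(q/s)^2,q\}^k$ | $\min\{(q/s)^{2k},\,s(q/s)^k\}$ |
| Product of two balanced sign vectors on an $s\times q$ block, zero elsewhere ($k=2$) | $\min\{q^{3/2},\,q^2/s\}$ | $q^{3/2}/\sqrt s$ |

The first row holds for rank-one and unstructured interactions alike. For dense pure pairs, no learner of any kind beats a plain count table by more than logarithmic factors. At order three and above, every dense pure interaction has a polynomial gap between the two frontiers.

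The last row shows why the general definition of a table is needed. At $s=2$, a segment table needs $q^{3/2}/\alpha^2$ observations, while the full cross needs $q^2/\alpha^2$. At $s\asymp\sqrt q$, sharing between rows achieves $q^{5/4}/\alpha^2$, while every one-row or one-column table has cost at least of order $q^{3/2}/\alpha^2$.

### 6.2 Does refinement have an intrinsic cost?

**Corollary 6.1** (Refinement invariance). *Append a uniform field with $q'$ levels in one class, independent of $(X,Y)$. Then every $N_s$ is unchanged. Using the new field for columns preserves a table's exposure and multiplies its width by $q'$.*

The harm from refinement found by Anonymous (2027) is thus a property of the learner. Even a table forced to use the new field pays at most a factor $\sqrt{q'}$, up to logarithms, once its step is tuned.

### 6.3 When is a planted subgraph detectable?

Let $\Gamma$ be a graph on $[q]$ with $|\Gamma|\ge1$ edges and maximum degree $d_{\max}$. Let $\mu$ be the largest ratio of edges to vertices among its subgraphs. Compare $G(q,p_0)$ with the model in which the edges of a uniformly relabeled copy of $\Gamma$ appear with probability $p_1$ instead. Put $\chi^2=(p_1-p_0)^2/(p_0(1-p_0))$.

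**Corollary 6.2** (Arbitrary planted subgraphs). *There is a universal $C$ such that, for $0<\varepsilon\le1$, the two models are within total variation $\varepsilon$ whenever*

$$\chi^2\le\frac{\varepsilon^2}{C\log^2q}\,\min\Big\{\frac1\mu,\ \frac{q^2}{|\Gamma|^2},\ \frac q{d_{\max}^2}\Big\}.$$

Up to logarithms, the three terms are the thresholds of the scan, count and degree tests of Elimelech & Huleihel (2025). Wherever those tests attain these thresholds, their combination is therefore nearly optimal for every $\Gamma$, even when the signal is polynomially small.

## 7 Conclusion

The sample size needed for a first certified improvement is governed by tables of residual sums, for every pattern. Tables that search for rows and share between them match unrestricted learners. One-row tables match low-degree statistics and can be audited together in near-linear time. The ratio $N_1/N_\infty$ measures, up to logarithms, the most that prior knowledge and unlimited computation can save over that audit's guarantee.

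## A Appendix overview

Appendix B proves all the results, and Appendix C states their scope. Beyond standard inequalities, we use three published theorems.

**Permanent inequality** (Carlen et al., 2006). For a uniform permutation $\pi$ of $[q]$ and nonnegative functions $h_a$,

$$\mathbb E\prod_a h_a(\pi(a))\le\prod_a\Big(q^{-1}\sum_{a'}h_a(a')^2\Big)^{1/2}.$$

**Gaussian chaos** (Latała, 2006). Let $(G_t)_{t\in J}$ be independent standard Gaussian vectors, and let $T$ be an array with one index for each $t\in J$. For $r\ge2$,

$$\Big\|\Big\langle T,\bigotimes_{t\in J}G_t\Big\rangle\Big\|_r\le C_{|J|}\sum_{\{J_1,\dots,J_j\}}r^{j/2}\,\|T\|_{J_1,\dots,J_j}.$$

The sum is over partitions of $J$. The last norm is the supremum of $\langle T,Z_1\otimes\dots\otimes Z_j\rangle$ over arrays $Z_i$ of unit Euclidean norm that carry the indices in $J_i$. It is at most $\|T\|_F$.

**Decoupling** (de la Peña, 1992). Let $\xi_1,\dots,\xi_q$ be independent, and let $\xi^1,\dots,\xi^j$ be independent copies of this sequence. For bounded kernels and $r\ge1$, with sums over distinct indices,

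$$\Big\|\sum h_{a_1\dots a_j}(\xi_{a_1},\dots,\xi_{a_j})\Big\|_r\le C_j\Big\|\sum h_{a_1\dots a_j}(\xi^1_{a_1},\dots,\xi^j_{a_j})\Big\|_r.$$

## B Proofs

In B.1–B.3, fix $d\ge1$ and put $r=d\ell$. Then $r\ge\max\{d,2\}$, so it suffices to bound $\|O\|_r$.

### B.1 One random permutation

Let $q\le K$. Let $\mathcal U$ be the set of $q\times q$ matrices with entries in $\{0,\pm1\}$ that have at most $d$ nonzero entries, no two in the same row or column. Write $|B|_d=\max_{u\in\mathcal U}\langle B,u\rangle$.

**Lemma B.1.** *Let $\Pi$ be a uniform $q\times q$ permutation matrix, with mean $\bar\Pi$. For every real matrix $B$,*

$$\|\langle B,\Pi\rangle\|_r\lesssim|\langle B,\bar\Pi\rangle|+\ell\,|B|_d+\mathbf 1\{q>d\}\sqrt{r/q}\,\|B\|_F.\tag{1}$$

*Moreover, if $U$ is uniform on $\mathcal U$ and $G$ has independent standard Gaussian entries, then*

$$|B|_d\le e\,\|\langle B,U\rangle\|_r,\qquad \sqrt r\,\|B\|_F\lesssim\|\langle B,G\rangle\|_r.\tag{2}$$

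*Proof.* If $q\le d$, then $\pm\Pi\in\mathcal U$ and (1) is immediate. Suppose $q>d$ and $B\ne0$. Write $B=B'+B''$, where $B''$ keeps the entries of magnitude greater than $|B|_d/d$.

A permutation meets fewer than $d$ of these entries, since $d$ of them would have total magnitude above $|B|_d$. Hence $|\langle B'',\Pi\rangle|\le|B|_d$, and so $|\langle B'',\Pi-\bar\Pi\rangle|\le2|B|_d$.

For $|t|\le d/(2|B|_d)$, apply the permanent inequality to $h_a(a')=e^{tB'_{aa'}}$. Using $e^y\le1+y+y^2$ on $[-1,1]$ gives

$$\mathbb E\,e^{t\langle B',\Pi-\bar\Pi\rangle}\le\exp\big(2t^2\|B'\|_F^2/q\big).$$

This Bernstein-type bound implies

$$\|\langle B',\Pi-\bar\Pi\rangle\|_r\lesssim\sqrt{r/q}\,\|B\|_F+r|B|_d/d.$$

Since $r/d=\ell$, (1) follows. The first part of (2) holds because $|\mathcal U|\le(2q^2+1)^d\le e^r$. The second is the growth rate of Gaussian moments. ∎

### B.2 Proof of Theorem 4.3 for separate vocabularies

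By Minkowski's inequality, it suffices to treat one box and multiply by $b$. Write $q_t=|\beta_t|$ and $q_J=\prod_{t\in J}q_t$. The box contributes $\Phi(\Pi_1,\dots,\Pi_k)$, where the $\Pi_t$ are independent uniform permutation matrices and

$$\Phi(B_1,\dots,B_k)=\frac1{\omega_\beta}\sum_{x,x'\in\beta}\nu(x)\nu(x')\prod_tB_t(x_t,x'_t).$$

**Reduction to tables.** The form $\Phi$ is linear in each argument. Condition on all arguments but one, apply (1) and (2), and take the $L^r$ norm over the others. Doing this for each field replaces $\Pi_t$ by $\bar\Pi_t$, $U_t$ or $G_t$, with all random matrices independent. At the end, bound the average over the $U_t$ by a maximum. This gives

$$\|\Phi(\Pi_1,\dots,\Pi_k)\|_r\lesssim\sum_{I,J}\frac{\ell^{|I|+|J|/2}}{\sqrt{q_J}}\max_{(u_t)_{t\in I}}\big\|\Phi(u_I,G_J,\bar\Pi_{\rm rest})\big\|_r.\tag{3}$$

The sum is over disjoint $I,J\subseteq[k]$ with $q_t>d$ for all $t\in J$. The factor $\ell^{|J|/2}$ is slack that will be used in B.3.

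Fix one term and a choice of the $u_t$, which we may take to be nonzero. Let $A_t$ and $A'_t$ be the nonzero rows and columns of $u_t$. With column fields $J$, they define tables $\tau$ and $\tau'$ of search size at most $d$. Let $u$ be the restriction of $\bigotimes_{t\in I}u_t$ to their rows, so that $\|u\|_{\rm op}=1$. Each $\bar\Pi_t$ sums out field $t$ and contributes a factor $1/q_t$. Therefore

$$\Phi(u_I,G_J,\bar\Pi_{\rm rest})=\Big\langle T,\bigotimes_{t\in J}G_t\Big\rangle,\qquad T=\frac{V_\tau^\top u\,V_{\tau'}}{\omega_\tau}.$$

We apply the Gaussian chaos bound with the pair $(c_t,c'_t)$ as the index for field $t$.

The squared Schatten 4-norm of $V$ is $\|VV^\top\|_F$. Hölder's inequality for Schatten norms thus gives, for tables with $\omega_\sigma=\omega_{\sigma'}$,

$$\|V_\sigma^\top\,\Xi\,V_{\sigma'}\|_F\le\omega_\sigma\|\Xi\|_{\rm op}\sqrt{E_\sigma E_{\sigma'}}.\tag{4}$$

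**No column fields.** If $J=\emptyset$, then $T$ is a scalar. By (4) and the definition of $N_d$,

$$|T|\le2d/N_d.\tag{5}$$

**Partitions with one block.** If $J\ne\emptyset$, then $q_J>d$, so $E_\tau,E_{\tau'}\le2\sqrt{q_Jd}/N_d$. By (4),

$$\frac{\sqrt r\,\|T\|_F}{\sqrt{q_J}}\le\frac{2\sqrt\ell\,d}{N_d}.\tag{6}$$

**Partitions with several blocks.** Let $J_1,\dots,J_j$ partition $J$, with $j\ge2$, ordered so that $q_{J_1}\ge\dots\ge q_{J_j}>d$. Form new tables $\sigma,\sigma'$ from $\tau,\tau'$ by keeping $J_1$ as the column fields and moving the other fields of $J$ to the rows, with all their levels.

This leaves $\omega_\tau$ unchanged. Both new tables have width $q_{J_1}$ and search size at most $q_{J_2}$. Hence

$$E_\sigma,\ E_{\sigma'}\le2\sqrt{q_{J_1}q_{J_2}}\,/N_\infty.$$

View each unit array $Z_i$ as a $q_{J_i}\times q_{J_i}$ matrix. Then $\Xi=u\otimes Z_2\otimes\dots\otimes Z_j$ has operator norm at most one, and

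$$\langle T,Z_1\otimes\dots\otimes Z_j\rangle=\omega_\tau^{-1}\langle V_\sigma^\top\,\Xi\,V_{\sigma'},Z_1\rangle.$$

Cauchy–Schwarz and (4) give $\|T\|_{J_1,\dots,J_j}\le2\sqrt{q_{J_1}q_{J_2}}/N_\infty$. Consequently

$$\frac{r^{j/2}\|T\|_{J_1,\dots,J_j}}{\sqrt{q_J}}\le\frac{2\ell^{j/2}d}{N_\infty}\prod_{i=3}^j\sqrt{\frac d{q_{J_i}}}\le\frac{2\ell^{j/2}d}{N_\infty}.\tag{7}$$

We have $N_d\ge N_\infty$ and $j\le|J|$. So (5)–(7) bound every term of (3) by a constant times $\ell^kd/N_\infty$.

**The bound by $N_1$.** The matrix $u$ has at most $d^{|I|}$ nonzero entries. Thus $T$ is a signed sum of at most $d^{|I|}$ outer products of single rows, each divided by $\omega_\tau$. A single row is a table with exposure at most $2\sqrt{q_J}/N_1$. Hence

$$\|T\|_F\le2d^{|I|}\sqrt{q_J}/N_1.$$

The chaos has $L^r$ norm $\lesssim r^{|J|/2}\|T\|_F$. The corresponding term of (3) is therefore

$$\lesssim\ell^{|I|+|J|}\,d^{|I|+|J|/2}/N_1\le\ell^kd^k/N_1.\tag{8}$$

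**Pairs.** Let $k=2$. Terms with $|J|\le1$ are $\lesssim\ell^2d/N_d$ by (5) and (6). The remaining term has $I=\emptyset$ and $|J|=2$. The first bound in (8) makes it $\lesssim\ell^2d/N_1\le\ell^2d/N_d$. ∎

### B.3 Proof of Theorem 4.3 for a shared vocabulary

It suffices to bound $\|\Phi(\Pi,\dots,\Pi)\|_r$ by the right side of (3). If $q\le d$, then $\Pi\in\mathcal U$, and the term $I=[k]$ does so. Assume $q>d$. Since $\nu\ne0$, we also have $q\ge k$.

Independently of $\Pi$, choose uniform disjoint sets $Q_1,\dots,Q_k\subseteq[q]$ of size $q_0=\lfloor q/k\rfloor\ge q/(2k)$. Let $\Pi^t$ be $\Pi$ with the rows outside $Q_t$ set to zero. Every tuple of distinct levels lies in $\prod_tQ_t$ with the same probability, which is at least $(2k)^{-k}$. Jensen's inequality gives

$$\|\Phi(\Pi,\dots,\Pi)\|_r\lesssim\|\Phi(\Pi^1,\dots,\Pi^k)\|_r.$$

The family $Q'_t=\pi(Q_t)$ is an independent copy of the family $Q_t$. Given both families, the $\Pi^t$ are independent uniform bijections from $Q_t$ to $Q'_t$.

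Apply (1) to each bijection. Both $|B|_d$ and $\|B\|_F$ can only increase when a submatrix is enlarged. We may therefore apply (2) with full $q\times q$ matrices $U_t$ and $G_t$, independent of the sets. The sets then appear only in the conditional means $\mathbf 1_{Q_t}\mathbf 1_{Q'_t}^\top/q_0$. It remains to replace these means.

Color the levels independently, using each color $t\in[k]$ with probability $q_0/q$ and color $0$ otherwise. Conditional on each nonzero color occurring $q_0$ times, the color classes have the law of $(Q_t)$. These counts are a mode of the multinomial law, so they have probability at least $(q+1)^{-k}$. Replacing both families by independent colorings thus costs at most $(q+1)^{2k/r}\le e^{2k}$ in $L^r$.

Since $\nu$ is supported on distinct levels, decoupling applies to each coloring in turn. It replaces the means by independent matrices $\zeta_t\zeta_t'^\top/q_0$, where all the vectors have independent Bernoulli$(q_0/q)$ entries.

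Split each vector into its mean and its centered part, and use the sub-Gaussian moment bound for sums of bounded independent variables. For every $B$ this gives

$$\frac{\|\zeta^\top B\zeta'\|_r}{q_0}\lesssim|\langle B,\bar\Pi\rangle|+\Big(\sqrt{\frac rq}+\frac rq\Big)\|B\|_F\lesssim|\langle B,\bar\Pi\rangle|+\sqrt{\frac\ell q}\,\|\langle B,G\rangle\|_r.$$

The last step uses $r<q\ell$. Applying this to each remaining field, and then maximizing over the $U_t$, yields (3). ∎

### B.4 Proof of Theorem 5.1

**Validity.** Condition on the fitting batches. Every update has $|g_z|\le1$. Put $W=g_z-g_z^2/10$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,

$$\mathbb E\,e^{W/10}\le1+\Delta(z)/10.$$

By Markov's inequality, an update with $\Delta(z)\le0$ passes with probability at most $\delta/M$. A union bound proves validity.

**Loss bounds.** Write $\|z\|_f^2=\sum_xw(x)z(x)^2$. For $|z|\le1$ we have $g_z=(Y-p)z-h$, where $h=\log(1-p+pe^z)-pz$. This is the log moment generating function of a centered Bernoulli variable, so $0\le h\le a_fz^2$. Under $P_\nu$, also $\mathbb E[(Y-p)^2\mid X]\le2a_f$. It follows that

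$$\Delta(z)\ge\sum_x\nu(x)z(x)-\|z\|_f^2,\qquad \mathbb E g_z^2\le5\|z\|_f^2.\tag{9}$$

**One batch.** Drop the subscript $\tau$, and put $F=\|VV^\top\|_F=\omega E$ and $Z=HS/m$. The hypothesis on $n$ gives $m\gtrsim n/\lambda$ and $mE\ge32\kappa$.

We have $\mathbb ES/m=V$. For every matrix $B$,

$$\mathrm{Var}\langle B,S/m\rangle\le2\kappa\omega\|B\|_F^2/m.$$

Since $0\preceq H\preceq\mathrm{Id}$, we have $\|HV\|_F^2\le\langle V,HV\rangle=F$. Together with $\|H\|_F=1$, this gives

$$\mathbb E\langle V,Z\rangle=F,\qquad \mathrm{Var}\langle V,Z\rangle\le\frac{2\kappa\omega F}m,\qquad \mathbb E\|Z\|_F^2\le F':=F+\frac{2\kappa\omega v}m.$$

By the inequalities of Chebyshev and Markov, with probability at least $1/2$,

$$\langle V,Z\rangle\ge F/2\quad\text{and}\quad\|Z\|_F^2\le4F'.\tag{10}$$

Some batch therefore satisfies (10) with probability at least $1-\delta/2$.

For that batch, let $z$ be the clipped version of $\gamma Z$. The concave function $y\mapsto\nu(x)y-2w(x)y^2$ is maximized inside $[-1,1]$, so clipping does not decrease it. By (9) and (10),

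$$\Delta(z)-\|z\|_f^2\ge\gamma F/2-8\kappa\omega\gamma^2F'.$$

Put $\gamma_*=F/(32\kappa\omega F')$. For every $\gamma\in[\gamma_*/2,\gamma_*]$,

$$\Delta(z)\ge\|z\|_f^2+\frac{E^2}{256\kappa(E+2\kappa v/m)}.\tag{11}$$

**The grid contains such a step.** If the table has $n_\tau$ rows, then $|V(a,c)|\le\omega$ implies $E\le n_\tau v\omega\le1/4$. In particular $m\ge128\kappa$. These bounds and $mE\ge32\kappa$ give

$$\frac2{m^2}\le\frac1{9\kappa m}\le\frac{\gamma_*}m=\frac E{32\kappa\omega(mE+2\kappa v)}\le n_\tau\le K.$$

So some grid point $\theta$ has $\gamma=m\theta\in[\gamma_*/2,\gamma_*]$.

**Certification.** For this update, (9) and (11) imply $\mathbb Eg_z^2\le5\Delta$. Hence $\mathbb EW\ge\Delta/2$ and $\mathbb EW^2\le6.05\Delta$. Therefore

$$\mathbb E\,e^{-W/25}\le1-\Delta/50+6.05\Delta/625\le e^{-\Delta/100}.$$

There are at least $n/2$ validation observations. The update thus fails with probability at most $(M/\delta)^{0.4}e^{-n\Delta/200}$, which is at most $\delta/2$ once $n\Delta\ge280\log(2M/\delta)$.

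The bound on the list size gives $\log(2M/\delta)\lesssim L\lambda$. By (11),

$$n\Delta\gtrsim\min\Big\{\frac{nE}\kappa,\ \frac{n^2E^2}{\kappa^2v\lambda}\Big\}\ge C_kL\lambda.$$

Taking $C_k$ large completes the proof. ∎

### B.5 Proofs of Theorems 3.2, 4.1 and 4.2

**Upper bounds.** Let $\tau$ attain $N_s(\nu)$. List all injections of its sets $A_t$ into $\beta_t$, and transport $H_\tau$ along each. There are at most $K^{L_\tau}$ choices. Under $P_{\nu^\pi}$, the choice induced by $\pi$ recovers $V_\tau$ up to a permutation of columns, which leaves its Gram matrix unchanged. Theorem 5.1 now gives Theorem 3.2(1) and the upper bound in Theorem 4.2.

For Theorem 4.1(1), list all one-row tables with $H=1$. There are at most $3^kK$ of them. Each observation belongs to exactly one such table for each choice of $(I,J)$, and each table gives $O(\lambda^2)$ updates. Storing only the nonzero counts and scores gives the stated running time.

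**Lower bounds.** The likelihood ratio of $P_{\nu^\pi}$ to $P_0$ is $1+h_\pi$, where

$$h_\pi=(Y-p(X))\,\nu^\pi(\bar X)/w(\bar X).$$

Each $h_\pi$ has mean zero under $P_0$. Expand $\mathbb E_\pi\prod_i(1+h_\pi(X_i,Y_i))$ over subsets of observations. The terms are orthogonal, and those involving more than $D$ observations are orthogonal to every statistic of degree at most $D$. Hence

$$\mathrm{Adv}_D^2=\sum_{d=1}^{D}\binom nd\sum_{x^1,\dots,x^d}\frac{\big(\mathbb E_\pi\prod_i\nu^\pi(x^i)\big)^2}{\prod_iw(x^i)}.$$

Replacing each $w(x^i)$ by the number $\omega_\beta$ of its box can only increase the sum. The inner sum then equals $\mathbb EO^d$, so

$$\mathrm{Adv}_D^2\le\sum_{d=1}^D\Big(\frac{e\,n\,\|O\|_d}d\Big)^d.$$

Under each of the three lower-bound hypotheses, Theorem 4.3 makes the quantity in parentheses at most $\varepsilon^2/2$. For pairs, this uses $N_d\ge N_s$ when $d\le s$. Thus $\mathrm{Adv}_D\le\varepsilon$, which proves Theorem 4.1(2) and the lower bound in Theorem 4.2.

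For Theorem 3.2(2), take $D=n$. Then $\mathrm{Adv}_n^2$ is the chi-square divergence of $\bar P$ from $P_0^{\otimes n}$, so their total variation distance is at most $\varepsilon$. Under $P_0$, a valid audit returns an update with probability at most $\delta$. Its probability of doing so, averaged over $\pi$, is therefore at most $\delta+\varepsilon$.

**Theorem 4.1(3).** Take a one-row table attaining $N_1$. Form its residual sums $S_1,\dots,S_{2\ell}$ on disjoint batches of size $m=\lfloor n/(2\ell)\rfloor\ge e\kappa N_1$. The statistic

$$\phi=\prod_{i=1}^\ell\langle S_{2i-1},S_{2i}\rangle$$

has degree $2\ell$. Under $P_0$, the entries of each $S_i$ are centered and uncorrelated. So $\phi$ has mean zero and standard deviation at most $(m\kappa\omega\sqrt v)^\ell$.

Under every relabeling the mean of $\phi$ is nonnegative. It equals $(m^2\omega E)^\ell$ when $\pi$ fixes the row, which happens with probability at least $1/K$. Therefore

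$$\mathrm{Adv}_{2\ell}\ge K^{-1}\Big(\frac{mE}{\kappa\sqrt v}\Big)^\ell\ge K^{-1}e^\ell\ge K.\qquad∎$$

### B.6 Proofs for Section 6

**Dense pure interactions.** Only tables with $I\cup J=[k]$ have positive exposure, and $E_\tau\lesssim\alpha^2(L_\tau/q)^{|I|}$. Substitution gives $\alpha^2N_1\gtrsim q^{k/2}$ and $\alpha^2N_\infty\gtrsim q$. The choices $J=[k]$ and $I=[k]$, with all levels kept, attain these orders.

**Constant blocks.** It is optimal to select rows inside the block. Every table then has rank one, and

$$E_\tau=\frac{\alpha^2}4\,(s/q)^{2(k-|I|-|J|)+|J|}\prod_{t\in I}\frac{|A_t|}q.$$

When $L_\tau=1$, a field contributes $(q/s)^2$ to the cost if it is summed out, $q$ if it is a row field, and the geometric mean of these if it is a column field. This gives $N_1$. Every table with $I\ne\emptyset$ has cost $\gtrsim s(q/s)^k/\alpha^2$, and selecting the whole block attains this order. Tables with $I=\emptyset$ have one row, so the formula for $N_\infty$ follows.

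**The signed block.** All proper marginals vanish. A table with $L\le s$ active levels of the first field as rows, and the second field as columns, has cost of order $q^{3/2}/(\alpha^2\sqrt L)$. The other three assignments of the two fields have cost $\gtrsim q^2/(\alpha^2s)$, which $J=\{1,2\}$ attains.

**Corollary 6.1.** Both $\nu$ and $\omega_\beta$ are divided by $q'$. Summing out the new field reproduces the original table. Using it for columns preserves $E$ and multiplies $v$ by $q'$. Selecting $j$ of its levels for rows multiplies $E$ by $j/q'$ and does not decrease $L$. The minimum is unchanged. ∎

**Corollary 6.2.** Apply the shared-vocabulary case of Theorem 4.3 with $\nu$ the adjacency matrix of $\Gamma$ and $\omega_\beta=1$.

Every subgraph has a vertex of degree at most $2\mu$. Removing such vertices in turn writes $\nu=B+B^\top$, where $B$ is nonnegative with row sums at most $2\mu$ and column sums at most $d_{\max}$. Hence $\|\nu\|_{\rm op}\le2\sqrt{2\mu d_{\max}}$. Up to symmetry, there are six types of table.

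| $I$ | $J$ | Upper bound on $E/(\sqrt{vL}+L)$ |
|---|---|---|
| $\emptyset$ | $\emptyset$ | $4\lvert\Gamma\rvert^2/q^2$ |
| $\{1\}$ | $\emptyset$ | $d_{\max}^2/q$ |
| $\{1,2\}$ | $\emptyset$ | $4\mu$ |
| $\emptyset$ | $\{1\}$ | $2\lvert\Gamma\rvert d_{\max}/q^{3/2}$ |
| $\emptyset$ | $\{1,2\}$ | $2\lvert\Gamma\rvert/q\le2\mu$ |
| $\{1\}$ | $\{2\}$ | $2\sqrt{2\mu d_{\max}^2/q}$ |

The last row uses $\|VV^\top\|_F\le\|\nu\|_{\rm op}\|V\|_F$ and $\|V\|_F^2\le Ld_{\max}$. Up to constants, the fourth and sixth rows are geometric means of earlier ones. Therefore

$$1/N_\infty\lesssim\max\{\mu,\ |\Gamma|^2/q^2,\ d_{\max}^2/q\}.$$

The number of edges shared by $\Gamma$ and its relabeled copy is $O/2$. The chi-square divergence between the two graph models is thus

$$\mathbb E(1+\chi^2)^{O/2}-1\le\sum_{d\ge1}\Big(\frac{e\,\chi^2\|O\|_d}{2d}\Big)^d.$$

Since $\ell\asymp\log q$, the hypothesis and Theorem 4.3 bound this by $\varepsilon^2$. The total variation distance is then at most $\varepsilon$. ∎

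## C Scope and limitations

**Sharpness.** The upper and lower statistical bounds differ by a factor of order $\kappa b\,\ell^k\lambda$. They are informative when the number of fields is fixed and their cardinalities are large. For $k\ge3$, we do not determine the threshold at degrees polynomial in $K$.

**Computation.** Theorem 3.2 covers all procedures. The low-degree bounds concern a specified class of statistics and are not running-time lower bounds. General forms of the conjecture linking the two have counterexamples (Buhai et al., 2025; see also Schmidhuber & Hastings, 2026, Remark 11.8). None of our results assumes that conjecture.

**Design.** Dependence between fields is allowed only through the known classes and the factor $\kappa$. Stronger dependence, or side information about the levels, can reveal where a residual lies and make discovery easier.

**Meaning of discovery.** The results concern the first certified improvement for a bounded Newton residual. They do not say that count tables are efficient at learning the whole residual, where low rank and other structure can help greatly. A certified update may also repair lower-order effects, so it need not be a pure interaction.
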